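# An Energy Identity for Proper Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Laplacian representation* describes the states of a reinforcement learning problem through the smallest eigenvectors of a graph Laplacian. Gomez, Bowling, and Machado (2024) showed that these eigenvectors, sorted and paired with their eigenvalues, form the only stable equilibrium of gradient ascent-descent on an augmented Lagrangian objective with stop-gradients. Their proof classifies all equilibria and then computes the spectrum of a Jacobian at each of them. In this paper we give a shorter proof that needs neither step. We exhibit an energy with three terms whose derivative is minus a sum of squares. This one identity shows that the sorted eigensystem is stable and that every other equilibrium is unstable. It also gives the sharp threshold for the barrier coefficient.

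## 1 Introduction

A reinforcement learning agent in a large environment depends on features that reflect how its states are connected. The *Laplacian representation* (Mahadevan & Maggioni, 2007) builds such features from the $d$ smallest eigenvectors of a graph Laplacian. Wu et al. (2019) and Wang et al. (2021) proposed objectives for learning it by gradient descent, but the first determines the eigenvectors only up to rotation and the second is sensitive to its hyperparameters.

Gomez et al. (2024) addressed both problems with the *augmented Lagrangian Laplacian objective* (ALLO). Their Theorem 1 states that, if the eigenvalues are simple and the barrier coefficient $b$ is large enough, the sorted eigensystem is the only stable equilibrium of the learning dynamics. Any $b>2$ suffices for a spectrum in $[0,2]$. Their proof, the only one we know of, first identifies every equilibrium by induction. It then writes out a Jacobian that couples all primal and dual variables and solves its eigenvalue problem case by case.

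In this work, we derive the theorem from **a single energy identity**. When the first $i-1$ vectors are correct, the identity drives the $i$-th vector to the $i$-th eigenvector from almost every starting point. This gives stability, and it leaves no room for a second stable equilibrium. Hence, we **compute no Jacobian and never determine the other equilibria**. The proof is complete in Section 4 and uses no result of Gomez et al. (2024).

## 2 Background

We recall the objective and two classical facts about differential equations.

**Laplacian Representation.** Let $\mathcal S$ be a finite state space and $P_\pi$ the transition matrix of a policy. A Laplacian is a symmetric matrix $L=I-f(P_\pi)$. We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_{|\mathcal S|}$ and corresponding orthonormal eigenvectors by $e_1,\dots,e_{|\mathcal S|}$. The representation consists of $e_1,\dots,e_d$. For their explicit bound on $b$, Gomez et al. (2024) take $f(P_\pi)$ to be stochastic, which places the spectrum of $L$ in $[0,2]$.

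**The Augmented Lagrangian Laplacian Objective.** ALLO has primal variables $u_1,\dots,u_d\in\mathbb R^{|\mathcal S|}$ and dual variables $\beta_{ij}$, for $1\le j\le i\le d$:

$$
\max_{\beta}\min_{u}\ \sum_{i}\langle u_i,Lu_i\rangle+\sum_{j\le i}\beta_{ij}\big(\langle u_i,[\![u_j]\!]\rangle-\delta_{ij}\big)+b\sum_{j\le i}\big(\langle u_i,[\![u_j]\!]\rangle-\delta_{ij}\big)^2 .
$$

The stop-gradient $[\![\cdot]\!]$ holds its argument constant under differentiation. With the abbreviations

$$
h_{ij}=\langle u_i,u_j\rangle-\delta_{ij},\qquad q_{ij}=\beta_{ij}+2b\,h_{ij},
$$

the gradient ascent-descent dynamics are

$$
\dot u_i=-2Lu_i-\sum_{j=1}^{i}q_{ij}u_j,\qquad \dot\beta_{ij}=\kappa\,h_{ij},\tag{1}
$$

where $\kappa>0$ is the ratio of the dual step size to the primal one. As in the original proof, stability refers to this flow. Appendix A.1 covers discrete steps and abstract state spaces.

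**Stability.** An equilibrium is *stable* if solutions that start close enough to it stay in any prescribed neighborhood, and *unstable* otherwise. It is *asymptotically stable* if it is stable and all nearby solutions converge to it. Both facts below concern smooth autonomous systems in finite dimension.

**Fact 1** (LaSalle's principle; see Khalil, 2002, Theorem 4.4 and Corollary 4.1). *Let $V$ be a smooth function on an open set $\Omega$, with compact sublevel sets, whose unique minimizer is an equilibrium $z^*$. Suppose that $\dot V\le0$ on $\Omega$ and that $z\equiv z^*$ is the only solution in $\Omega$ along which $\dot V\equiv0$. Then $z^*$ is asymptotically stable, and every solution starting in $\Omega$ converges to it.*

**Fact 2** (triangular systems; Vidyasagar, 1980). *An equilibrium $z^*$ of a system $\dot z_i=F_i(z_1,\dots,z_i)$, $1\le i\le d$, is asymptotically stable if each $z_i^*$ is asymptotically stable for $\dot z_i=F_i(z_1^*,\dots,z_{i-1}^*,z_i)$.*

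## 3 An Energy for the Augmented Lagrangian Dynamics

In this section we introduce the two ingredients of the proof.

**One Block at a Time.** Let $\beta_i=(\beta_{i1},\dots,\beta_{ii})$, and call $z_i=(u_i,\beta_i)$ the $i$-th *block*. We say that it is *correct* if

$$
u_i=\pm e_i\qquad\text{and}\qquad\beta_i=\beta_i^*:=(0,\dots,0,-2\lambda_i).
$$

Both signs are allowed because $e_i$ is only defined up to sign. In (1), the velocity of block $i$ depends only on blocks $1,\dots,i$, and it is zero when all of them are correct. Thus, if the first $i-1$ blocks are correct, they never move, and block $i$ follows an autonomous system. We call it the *$i$-th subsystem*.

Treating eigenvectors one at a time is an old idea (e.g., Sanger, 1989; Gemp et al., 2021; see also Varıcı et al., 2025). Gomez et al. (2024) use it to motivate their stop-gradients, and Ahmed et al. (2025) analyze a variant of ALLO that keeps the triangular structure and drops the dual variables.

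**A Logarithmic Energy.** Fix $i$ and write $x_k=\langle u_i,e_k\rangle$. Where $x_i\ne0$, we define

$$
V_i=\frac12\|u_i\|^2-\log|x_i|+\frac1{2\kappa}\|\beta_i-\beta_i^*\|^2.\tag{2}
$$

With $x_i$ in place of $\log|x_i|$, this would be, up to a constant, the weighted squared distance to the solution that is classically used for convex saddle-point problems (Arrow et al., 1958). The logarithm suits our nonconvex problem because $x_i$ evolves multiplicatively. The same device appears in Volterra's function for predator-prey models (see Hofbauer & Sigmund, 1998), and Plumbley (1995) gives Lyapunov functions for principal component rules without dual variables. We are not aware of an earlier use of (2) for ALLO.

## 4 Theoretical results

We first differentiate the energy, then deduce the behavior of each subsystem, and finally prove the theorem.

**Lemma 1.** *Along the $i$-th subsystem, wherever $x_i\neq0$,*

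$$
-\frac12\dot V_i=\sum_{k<i}(b+\lambda_k-\lambda_i)\,x_k^2+\sum_{k>i}(\lambda_k-\lambda_i)\,x_k^2+b\big(\|u_i\|^2-1\big)^2.\tag{3}
$$

*Proof.* For $j<i$, the vector $u_j=\pm e_j$ is orthogonal to $e_i$, so (1) gives $\dot x_i=-(2\lambda_i+q_{ii})x_i$. Using also $\langle u_i,u_j\rangle=h_{ij}+\delta_{ij}$, the three terms of $V_i$ have derivatives

$$
\begin{aligned}
\frac{d}{dt}\,\frac12\|u_i\|^2&=-2\langle u_i,Lu_i\rangle-\sum_{j\le i}q_{ij}h_{ij}-q_{ii},\\
\frac{d}{dt}\big(-\log|x_i|\big)&=2\lambda_i+q_{ii},\\
\frac{d}{dt}\,\frac1{2\kappa}\|\beta_i-\beta_i^*\|^2&=\sum_{j\le i}\beta_{ij}h_{ij}+2\lambda_ih_{ii}.
\end{aligned}
$$

Since $q_{ij}-\beta_{ij}=2bh_{ij}$ and $1+h_{ii}=\|u_i\|^2$, their sum is

$$
\dot V_i=-2\langle u_i,(L-\lambda_iI)u_i\rangle-2b\sum_{j\le i}h_{ij}^2.\tag{4}
$$

Expanding $u_i$ in the eigenbasis and using $h_{ij}=\pm x_j$ for $j<i$ gives (3). ∎

When $b$ exceeds the spread of the first $d$ eigenvalues, the energy can only decrease.

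**Lemma 2.** *Suppose that $\lambda_1,\dots,\lambda_d$ have multiplicity one and that $b>\lambda_d-\lambda_1$. Then both correct values of block $i$ are asymptotically stable for the $i$-th subsystem, and every solution starting with $x_i\neq0$ converges to one of them.*

*Proof.* We apply Fact 1 on each of the half-spaces $x_i>0$ and $x_i<0$. The energy $V_i$ is $\frac12x_i^2-\log|x_i|$ plus a positive definite quadratic form in $(x_k)_{k\ne i}$ and $\beta_i-\beta_i^*$. Hence, on either half-space, its sublevel sets are compact and its unique minimizer is the correct value.

All coefficients in (3) are positive, so $\dot V_i\le0$, with equality only if $u_i=\pm e_i$. Along a solution with $\dot V_i\equiv0$, the vector $u_i$ is therefore constant, every $h_{ij}$ is zero, and (1) becomes

$$
0=\dot u_i=-\sum_{j\le i}(\beta_{ij}-\beta_{ij}^*)\,u_j.\tag{5}
$$

The vectors $u_1,\dots,u_i$ are orthonormal, so $\beta_i=\beta_i^*$. ∎

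We can now prove Theorem 1 of Gomez et al. (2024). Our statement is slightly more general, since only the first $d$ eigenvalues need to be simple.

**Theorem 1.** *Let $L$ be a symmetric matrix whose $d$ smallest eigenvalues have multiplicity one, and let $\kappa>0$ and $b>\lambda_d-\lambda_1$. Then the sorted eigensystem*

$$
u_i=\pm e_i,\qquad\beta_{ij}=-2\lambda_i\delta_{ij}\qquad(1\le j\le i\le d)
$$

*is an asymptotically stable equilibrium of (1) for every choice of signs. Every other equilibrium, including every other selection or ordering of eigenvectors, is unstable. In particular, if the spectrum of $L$ lies in $[0,2]$, these conclusions hold for all $b>2$.*

*Proof.* Asymptotic stability follows from Lemma 2 and Fact 2.

Let $\bar z$ be any other equilibrium. Let $\bar z_i$ be its first block that is not correct, and let $r>0$ be the distance from $\bar z_i$ to the nearer correct value. Arbitrarily close to $\bar z$ there are points with the same first $i-1$ blocks and with $x_i\ne0$. From any such point, block $i$ converges to a correct value by Lemma 2, so the solution cannot stay within distance $r/2$ of $\bar z$. Thus, $\bar z$ is unstable.

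Finally, a spectrum in $[0,2]$ gives $\lambda_d-\lambda_1\le2$. ∎

## 5 Conclusion

In this paper we obtained both halves of the stability theorem for ALLO from one energy identity. The identity also explains the barrier coefficient: it must outweigh the gain $\lambda_i-\lambda_k$ that the $i$-th vector would make by turning toward an earlier eigenvector. Appendix A.2 shows that the resulting threshold cannot be lowered. Like the original theorem, our result concerns exact gradients with respect to the vectors themselves. It would be interesting to know whether the energy (2) is also useful with sampled gradients or shared network parameters.

## References

Maheed H. Ahmed, Jayanth Bhargav, and Mahsa Ghasemi. Online Laplacian-Based Representation Learning in Reinforcement Learning. In *International Conference on Machine Learning (ICML)*, 2025.

Kenneth J. Arrow, Leonid Hurwicz, and Hirofumi Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

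Ian Gemp, Brian McWilliams, Claire Vernade, and Thore Graepel. EigenGame: PCA as a Nash Equilibrium. In *International Conference on Learning Representations (ICLR)*, 2021.

Diego Gomez, Michael Bowling, and Marlos C. Machado. Proper Laplacian Representation Learning. In *International Conference on Learning Representations (ICLR)*, 2024. arXiv:2310.10833.

Josef Hofbauer and Karl Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

Hassan K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

Sridhar Mahadevan and Mauro Maggioni. Proto-value Functions: A Laplacian Framework for Learning Representation and Control in Markov Decision Processes. *Journal of Machine Learning Research*, 8:2169–2231, 2007.

Mark D. Plumbley. Lyapunov Functions for Convergence of Principal Component Algorithms. *Neural Networks*, 8(1):11–23, 1995.

Terence D. Sanger. Optimal Unsupervised Learning in a Single-Layer Linear Feedforward Neural Network. *Neural Networks*, 2(6):459–473, 1989.

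Burak Varıcı, Che-Ping Tsai, Ritabrata Ray, Nicholas M. Boffi, and Pradeep Ravikumar. Eigenfunction Extraction for Ordered Representation Learning. arXiv:2510.24672, 2025.

M. Vidyasagar. Decomposition Techniques for Large-Scale Systems with Nonadditive Interactions: Stability and Stabilizability. *IEEE Transactions on Automatic Control*, 25(4):773–779, 1980.

Kaixin Wang, Kuangqi Zhou, Qixin Zhang, Jie Shao, Bryan Hooi, and Jiashi Feng. Towards Better Laplacian Representation in Reinforcement Learning with Generalized Graph Drawing. In *International Conference on Machine Learning (ICML)*, 2021.

Yifan Wu, George Tucker, and Ofir Nachum. The Laplacian in RL: Learning Representations with Efficient Approximations. In *International Conference on Learning Representations (ICLR)*, 2019.

## A Additional theoretical derivations

The proof of Theorem 1 does not depend on this appendix.

### A.1 Discrete steps and the abstract setting

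Write (1) as $\dot z=F(z)$. The algorithm with primal step size $\alpha$ and dual step size $\kappa\alpha$ is the iteration $z\leftarrow z+\alpha F(z)$. The same energy handles this iteration and infinite state spaces, without Facts 1 and 2.

Let $L$ be a bounded self-adjoint operator on a real Hilbert space, with orthonormal eigenvectors $e_1,\dots,e_d$ and eigenvalues $\lambda_1<\dots<\lambda_d$. Assume that, for some $\gamma>0$,

$$
\langle v,Lv\rangle\ge(\lambda_d+\gamma)\|v\|^2\qquad\text{for all }v\perp e_1,\dots,e_d.
$$

This holds in the setting of Theorem 1. It also holds for the abstract Laplacian of Gomez et al. (2024), the identity minus a compact self-adjoint operator, when its spectrum begins with simple eigenvalues $\lambda_1<\dots<\lambda_{d+1}$.

**Proposition 1.** *If $b>\lambda_d-\lambda_1$, the sorted eigensystem is locally exponentially stable for the flow, and for the iteration with any sufficiently small $\alpha>0$. Every other equilibrium is unstable for both, for all $b>0$ and $\alpha>0$.*

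*Proof of stability.* Let $z^*$ be the sorted eigensystem, with the signs of the $e_i$ chosen so that $u_i^*=e_i$. Put

$$
y=z-z^*,\qquad w_i=u_i-e_i,\qquad v_i=\sum_{j\le i}(\beta_{ij}-\beta_{ij}^*)e_j,
$$

so that $\|y_i\|^2=\|w_i\|^2+\|v_i\|^2$. We work in a small ball around $z^*$, where $F$ is Lipschitz and $x_i\geq\frac12$. The positive constants $c$ and $C$ may change from line to line.

First hold the blocks $j<i$ at $z_j^*$, and let $p=\|u_i-x_ie_i\|^2$. The derivation of (4) used only inner products, so it still applies. With the spectral assumption it gives $\dot V_i\le-c(p+h_{ii}^2)$. Since $\|w_i\|^2=p+(x_i-1)^2$ and $|x_i-1|\le|x_i^2-1|\le|h_{ii}|+p$, we obtain

$$
\dot V_i\le-c\|w_i\|^2.
$$

When $w_i=0$, Equation (1) gives $\dot w_i=-v_i$ and $\dot v_i=0$. By the Lipschitz property, $\dot w_i=-v_i+O(\|w_i\|)$ and $\dot v_i=O(\|w_i\|)$ in general. Hence,

$$
\frac{d}{dt}\langle w_i,v_i\rangle\le-\frac12\|v_i\|^2+C\|w_i\|^2.
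$$

Moreover, $V_i-\frac12=\frac12\|w_i\|^2+\frac1{2\kappa}\|v_i\|^2+(x_i-1-\log x_i)$, and the last term lies between $0$ and $C\|w_i\|^2$. For a small fixed $\varepsilon>0$, the function $W_i=V_i-\frac12+\varepsilon\langle w_i,v_i\rangle$ therefore satisfies

$$
c\|y_i\|^2\le W_i\le C\|y_i\|^2,\qquad\dot W_i\le-c\|y_i\|^2.
$$

Now release the earlier blocks. This changes $\dot z_i$ by $O(\sum_{j<i}\|y_j\|)$, while $W_i$ depends only on $z_i$ and has gradient $O(\|y_i\|)$. By Young's inequality, along the full system,

$$
\dot W_i\le-c\|y_i\|^2+C\sum_{j<i}\|y_j\|^2.
$$

Let $W=\sum_i\theta^iW_i$, with $0<\theta<\min\{1,c/(Cd)\}$. In the resulting bound on $\dot W$, the coefficient of $\|y_j\|^2$ is at most $\theta^j(Cd\theta-c)<0$. Thus, $W$ is comparable to $\|y\|^2$ and $\dot W\le-cW$, which proves exponential stability of the flow.

For the iteration, $F(z)=O(\|y\|)$ and $W$ has bounded second derivative near $z^*$. Taylor's formula gives

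$$
W(z+\alpha F(z))\le(1-c\alpha+C\alpha^2)\,W(z),
$$

and the factor is below $1$ for small $\alpha$. Iterates that start close enough to $z^*$ therefore stay in the ball and converge geometrically.

*Proof of instability.* Let $\bar z$ be another equilibrium, and let $i$ be the index of its first block that is not correct. The dual equations show that $\bar u_i$ is a unit vector orthogonal to $e_1,\dots,e_{i-1}$. It is not $\pm e_i$, since (5) would then make the block correct. Hence, $\mu:=\langle\bar u_i,L\bar u_i\rangle>\lambda_i$. Pairing the primal equation with $\bar u_i$ gives $q_{ii}=-2\mu$ at $\bar z$. Therefore, $a:=-(2\lambda_i+q_{ii})$ exceeds $\mu-\lambda_i$ throughout some ball around $\bar z$.

Start arbitrarily close to $\bar z$, with the first $i-1$ blocks unchanged and $x_i\ne0$. Then $\dot x_i=ax_i$ for the flow, and $x_i\leftarrow(1+\alpha a)x_i$ for the iteration. In both cases $|x_i|$ grows exponentially until the trajectory leaves the ball. ∎

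In finite dimension, exponential stability of the flow is equivalent to all eigenvalues of the Jacobian of $F$ having negative real part (Khalil, 2002, Corollary 4.3). So the sorted eigensystem is also stable in the spectral sense used in the original proof.

### A.2 Sharpness of the barrier threshold

**Proposition 2.** *For $L$ as in Theorem 1, if $0<b<\lambda_d-\lambda_1$, the sorted eigensystem is unstable.*

*Proof.* In the $d$-th subsystem, pairing (1) with $u_1=\pm e_1$ gives

$$
\dot h_{d1}=-(2\lambda_1+2b+q_{dd})\,h_{d1}-\beta_{d1},\qquad\dot\beta_{d1}=\kappa h_{d1}.
$$

At a correct value, $h_{d1}=0$ and $q_{dd}=-2\lambda_d$. The linearized equations for $(h_{d1},\beta_{d1})$ thus involve no other variable, and their matrix has trace $2(\lambda_d-\lambda_1-b)>0$. The linearization has an eigenvalue with positive real part, which implies instability (Khalil, 2002, Theorem 4.7). ∎

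In particular, the guarantee for $b>2$ needs its assumption on the spectrum. If $P$ is the simple random walk on a path with three states, then $L=I-\frac12(P+P^\top)$ has eigenvalues $1$ and $1\pm3\sqrt2/4$. Here $\lambda_3-\lambda_1=3/\sqrt2>2.1$, so the sorted eigensystem is unstable for $d=3$ and $b=2.1$.
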